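# Iterates of neural network operators: a short proof and a corrected constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Anastassiou's Jackson type inequality for iterates of the logistic and hyperbolic tangent neural network operators, for every operator and dimension for which it is true. These cases are boxes of any dimension, the real line for the logistic function, and $\mathbb{R}^N$ with $N\le 13$ for the hyperbolic tangent. In the remaining cases the stated constant in front of the exponential term is too small, and our proof gives the best possible replacement. The argument sums the tails of the kernel by telescoping and assumes only that the approximated function is bounded.

**2020 AMS Mathematics Subject Classification:** 41A17, 41A25, 41A30, 41A36, 41A44.

**Keywords and Phrases:** neural network operator, iterates, sigmoidal function, modulus of continuity, best constant.

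## 1 Introduction

Neural network operators go back to Cardaliaguet and Euvrard [10], and their rates of convergence to Anastassiou [2]. Chen and Cao [11] introduced the logistic kernel used below. Anastassiou gave Jackson type inequalities for this kernel and for its hyperbolic tangent analogue in [3]–[6]. The main theorem of [8] extends these inequalities to iterates.

The proof in [8] imports four one-step estimates from [4], [5]. These rest on tail bounds from [3], [6], obtained by majorizing the kernel and comparing a sum with an integral. It then uses the Weierstrass test at length to show that the operators preserve continuity. Costarelli and Spigler [13], [14] and Coroianu, Costarelli and Kadak [12] treat general sigmoidal functions through moments and decay conditions. For our two kernels, such methods give the better order $\omega_1(f,1/n)$ up to a multiplicative constant. That does not by itself give the explicit inequality of [8], where the modulus has coefficient one on $\mathbb{R}^N$. Acu and Raşa [1] recently studied the limit of the iterates on a fixed grid, for compactly supported kernels.

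Our whole proof consists of Lemmas 3 and 4 and Theorem 5, followed by a comparison of constants. It treats the four operators together, quotes no earlier result, and uses no derivatives, integrals or continuity arguments.

Several ingredients are known. Telescoping is the usual way to show that the translates of the kernel sum to one, see [3], [13], and it is applied to the normalizing sum in [1]. Bounding that sum below by one term, separating near nodes from far ones, and passing to iterates by contractivity all appear in [3]–[8]. We make two changes. We telescope the tails too, which evaluates them exactly. We also insert a middle zone between the near and far nodes, which halves the constant.

The exact tails show that the theorem of [8] is false as stated on $\mathbb{R}^N$ for $N\ge2$ (logistic) and for $N\ge14$ (hyperbolic tangent). Theorem 7 gives counterexamples and shows that our constant is optimal on $\mathbb{R}^N$. In all other cases we recover the theorem with its stated constants. We finish by deducing the fractional estimates of [7] from the same lemmas.

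## 2 Basics

Let $\gamma\in\{1,2\}$ and
$$s(u):=\frac1{1+e^{-\gamma u}}=\frac12\Big(1+\tanh\frac{\gamma u}2\Big),\qquad u\in\mathbb{R}.$$
The kernel is
$$\varphi(u):=\frac{s(u+1)-s(u-1)}2=\frac{\sinh\gamma}{2(\cosh\gamma u+\cosh\gamma)}. \tag{1}$$
The second form follows from $\tanh A-\tanh B=\sinh(A-B)/(\cosh A\cosh B)$. It shows that $\varphi$ is positive and even. For $\gamma=1$ this is the logistic kernel $\Phi$ of [8], and for $\gamma=2$ it is the hyperbolic tangent kernel $\Psi$.

Let $X=\prod_{i=1}^N X_i$ be either a box $\prod_{i=1}^N[a_i,b_i]$ or $\mathbb{R}^N$. For $n\in\mathbb{N}$ put $J_i:=\mathbb{Z}\cap nX_i$ and $J:=\prod_{i=1}^N J_i$. As in [8], we only use indices $n$ for which $J\neq\emptyset$. For bounded $f:X\to\mathbb{R}$ and $x\in X$ define
$$L_nf(x):=\sum_{k\in J}w_k(x)\,f\Big(\frac kn\Big), \tag{2}$$
where
$$w_k(x):=\prod_{i=1}^N\frac{\varphi(nx_i-k_i)}{S_i},\qquad S_i:=\sum_{j\in J_i}\varphi(nx_i-j).$$
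The weights $w_k(x)$ are positive and sum to one. On a box, $L_n$ is the operator $G_n$ ($\gamma=1$) or $F_n$ ($\gamma=2$) of [8]. On $\mathbb{R}^N$ we shall see that $S_i=1$, so $L_n$ is the operator $\overline G_n$ or $\overline F_n$ of [8].

We write $\|\cdot\|_\infty$ for the maximum norm of a vector and for the supremum norm of a function, and
$$\omega_1(f,h):=\sup\{|f(u)-f(v)|:\ u,v\in X,\ \|u-v\|_\infty\le h\}.$$

**Notation 1** *The constants $c_N$ and $\mu$ of [8], and our constant $d$, are as follows.*

| $L_n$ | $X$ | $\gamma$ | $c_N$ | $\mu$ | $d$ |
|---|---|---|---|---|---|
| $G_n$ | box | $1$ | $(5.250312578)^N$ | $6.3984$ | $6$ |
| $F_n$ | box | $2$ | $(4.1488766)^N$ | $2e^4$ | $6$ |
| $\overline G_n$ | $\mathbb{R}^N$ | $1$ | $1$ | $6.3984$ | $1$ |
| $\overline F_n$ | $\mathbb{R}^N$ | $2$ | $1$ | $2e^4$ | $1$ |

The assertion under study is the following.

**Statement 2** ([8], Theorems 17 and 18) *Let $f$ be continuous and bounded on $X$, let $0<\beta<1$, and let $m_1\le\dots\le m_r$. Then*
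$$\begin{aligned}
\|L_{m_r}\cdots L_{m_1}f-f\|_\infty&\le\sum_{i=1}^r\|L_{m_i}f-f\|_\infty\\
&\le c_N\sum_{i=1}^r\Big\{\omega_1(f,m_i^{-\beta})+\mu\|f\|_\infty e^{-\gamma m_i^{1-\beta}}\Big\}\\
&\le rc_N\Big\{\omega_1(f,m_1^{-\beta})+\mu\|f\|_\infty e^{-\gamma m_1^{1-\beta}}\Big\}.
\end{aligned}\tag{3}$$

Theorem 17 of [8], on the powers $L_n^r$, is the case $m_1=\dots=m_r=n$.

## 3 Preparatory Results

Put
$$T(u):=\frac{s(1-u)+s(-u)}2=\frac12\Big(\frac1{1+e^{\gamma(u-1)}}+\frac1{1+e^{\gamma u}}\Big).$$
This function decreases from $T(-\infty)=1$ to $T(+\infty)=0$. By (1), $T(u)-T(u+1)=\varphi(-u)=\varphi(u)$. Hence
$$\sum_{j=0}^\infty\varphi(u+j)=T(u),\qquad \sum_{j\in\mathbb{Z}}\varphi(u+j)=1,\qquad u\in\mathbb{R}. \tag{4}$$

These identities control the weight of the distant nodes.

**Lemma 3** *Let $x\in X$ and $t>0$. For each $i$ and each choice of sign, the $k\in J$ with $\pm(k_i-nx_i)>t$ have total weight at most $d\,T(t)$. Consequently*
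$$\sum_{k\in J:\ \|k-nx\|_\infty>t}w_k(x)\le 2Nd\,T(t). \tag{5}$$

**Proof.** Summing over the other coordinates leaves the weights $\varphi(nx_i-k_i)/S_i$. The distances $|k_i-nx_i|$ in question lie in a progression $u,u+1,\dots$ with $u>t$. By (4), the total weight is at most $T(t)/S_i$.

On $\mathbb{R}^N$, (4) gives $S_i=1$. On a box, $J_i$ contains $\lfloor nx_i\rfloor$ or $\lceil nx_i\rceil$, so (1) gives $S_i\ge\varphi(1)=\frac14\tanh\gamma>\frac16$. Adding the $2N$ bounds yields (5). ■

We also use a numerical inequality.

**Lemma 4** *For $t\ge1$ we have $2T(t)+2T(2t)\le(1+e^\gamma)e^{-\gamma t}$.*

**Proof.** Put $q:=e^{-\gamma t}$ and $p:=e^\gamma q\le1$. Since $z/(1+z)\le z-z^2/2$ on $[0,1]$,
$$2T(t)=\frac p{1+p}+\frac q{1+q}\le p+q-\frac{p^2+q^2}2 .$$
Also $2T(2t)\le pq+q^2\le(p^2+q^2)/2$, where the last inequality is equivalent to $(e^\gamma-1)^2\ge2$. Add the two estimates. ■

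## 4 Main Results

Our main estimate holds for all four operators in every dimension.

**Theorem 5** *Let $f:X\to\mathbb{R}$ be bounded, let $0<\beta<1$, and let $m_1,\dots,m_r\in\mathbb{N}$ be indices for which (2) is defined. Then*
$$\begin{aligned}
\|L_{m_r}\cdots L_{m_1}f-f\|_\infty&\le\sum_{i=1}^r\|L_{m_i}f-f\|_\infty\\
&\le\sum_{i=1}^r\Big\{\omega_1(f,m_i^{-\beta})+Nd(1+e^\gamma)\|f\|_\infty e^{-\gamma m_i^{1-\beta}}\Big\}.
\end{aligned}\tag{6}$$

**Proof.** Being an average, $L_n$ is linear on bounded functions and does not increase the supremum norm. So for bounded $g$,
$$\|L_ng-f\|_\infty\le\|g-f\|_\infty+\|L_nf-f\|_\infty,$$
and the first inequality follows by induction on $r$.

For the second, fix $n$ and put $h:=n^{-\beta}$, $t:=nh\ge1$ and $\omega:=\omega_1(f,h)$. For $u,x\in X$,
$$|f(u)-f(x)|\le\begin{cases}\omega,&\|u-x\|_\infty\le h,\\ \omega+\|f\|_\infty,&h<\|u-x\|_\infty\le2h,\\ \omega+2\|f\|_\infty,&2h<\|u-x\|_\infty.\end{cases}$$
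Only the middle line needs a reason. There the left side is at most $2\omega$, by passing through the midpoint of $u$ and $x$. It is also at most $2\|f\|_\infty$, hence at most the mean of these two bounds.

Take $u=k/n$ and average with the weights $w_k(x)$. By (5), applied at $t$ and at $2t$, and by Lemma 4,
$$|L_nf(x)-f(x)|\le\omega+2Nd\,\|f\|_\infty\big(T(t)+T(2t)\big)\le\omega+Nd(1+e^\gamma)\|f\|_\infty e^{-\gamma t}.\qquad ■$$

It remains to compare constants.

**Corollary 6** *Statement 2 holds for $G_n$ and $F_n$ with any $N$, for $\overline G_n$ with $N=1$, and for $\overline F_n$ with $N\le13$. On $\mathbb{R}^N$ it holds for every $N$ if $\mu$ is replaced by $N(1+e^\gamma)$.*

**Proof.** The expression in braces in (3) is nonincreasing in $m_i$, which gives the last inequality there. Since $c_N\ge1$, the rest follows from (6) whenever $Nd(1+e^\gamma)\le c_N\mu$. On a box this holds because $c_N\ge4^N\ge4N$ and $\mu\ge\frac32(1+e^\gamma)$. On $\mathbb{R}^N$ it holds in the listed cases because $1+e<6.3984$ and $13(1+e^2)<109.1<2e^4$. ■

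The next result shows that the list in Corollary 6 cannot be extended.

**Theorem 7** *Let $X=\mathbb{R}^N$, $0<\beta<1$ and $C<N(1+e^\gamma)$. There are $n\in\mathbb{N}$ and a bounded Lipschitz function $f$ such that*
$$\|L_nf-f\|_\infty>\omega_1(f,n^{-\beta})+C\|f\|_\infty e^{-\gamma n^{1-\beta}}. \tag{7}$$
*In particular, Statement 2 fails, already with $r=1$, for $\overline G_n$ when $N\ge2$ and for $\overline F_n$ when $N\ge14$.*

**Proof.** Given $j\in\mathbb{N}$, let $n$ be the largest integer with $t:=n^{1-\beta}<j+\frac12$, and put $\varepsilon:=j+\frac12-t$. Then
$$0<\varepsilon\le(n+1)^{1-\beta}-n^{1-\beta}\to0\quad\text{as } j\to\infty.$$
Take $j$ so large that $\varepsilon\le\frac12$. With $x_0:=(\frac1{2n},\dots,\frac1{2n})$, define
$$\rho(v):=\min\{1,\max\{0,v/\varepsilon\}\},\qquad g(v):=\rho(v)+\rho(v-t)-1,\qquad f(u):=g(n\|u-x_0\|_\infty).$$
Then $f$ is Lipschitz, $\|f\|_\infty=1$ and $f(x_0)=-1$. The function $g$ is nondecreasing and $g(v+t)-g(v)=\rho(v+t)-\rho(v-t)\le1$. Hence $\omega_1(f,n^{-\beta})\le1$.

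For $k\in\mathbb{Z}^N$, the distance $\|k-nx_0\|_\infty$ belongs to $\{\frac12,\frac32,\dots\}$. So $f(k/n)=1$ if this distance is at least $j+\frac12$, and $f(k/n)=0$ otherwise. By (4) and the product form of the weights,
$$L_nf(x_0)-f(x_0)=1+P_j,\qquad P_j:=1-\big(1-2T(j+\tfrac12)\big)^N. \tag{8}$$
Now $2T(u)e^{\gamma u}\to1+e^\gamma$ as $u\to\infty$, and $\varepsilon\to0$. Therefore $P_je^{\gamma t}\to N(1+e^\gamma)>C$, which gives (7) for large $j$.

The last assertion follows from $2(1+e)>6.3984$ and $14(1+e^2)>2e^4$. ■

**Example 8** Take $\gamma=1$, $N=2$, $\beta=\frac12$ and $j=4$, so that $n=20$. The error (8) exceeds $1.078$. The bound in Statement 2, with $r=1$, is at most $1+6.3984\,e^{-\sqrt{20}}<1.074$.

**Remark 9** The discrepancy comes from the tail estimates quoted in Section 2 of [8]. At $x_0$ the left side of (5) equals $P_j\sim N(1+e^\gamma)e^{-\gamma t}$, whereas the multivariate estimates there contain no factor $N$. Even the univariate logistic estimate (viii) fails, because its constant $3.1992$ is less than $1+e$. With the correct tail, a split into near and far nodes alone gives the constant $2(1+e)>6.3984$. The middle zone is what recovers Statement 2 on the real line.

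**Remark 10** We did not need the continuity of $L_nf$ ([8], Theorems 10–12), but it is immediate. On a box, (2) is a finite sum of continuous functions. On $\mathbb{R}^N$, if $\|nx\|_\infty\le R$, then by (5) the terms with $\|k\|_\infty>R+t$ contribute at most $2N\|f\|_\infty T(t)$. So the series converges locally uniformly.

We turn to the fractional estimates of [7]. Let $X=[a,b]$ and $x\in X$, let $\alpha>0$ be a non-integer, and put $M:=\lceil\alpha\rceil$. Suppose that $f^{(M-1)}$ is absolutely continuous and $f^{(M)}\in L_\infty$. The Caputo derivatives $g_+:=D^\alpha_{*x}f$ on $[x,b]$ and $g_-:=D^\alpha_{x-}f$ on $[a,x]$ are given by
$$g_\pm(x\pm v)=\frac{(\pm1)^M}{\Gamma(M-\alpha)}\int_0^v(v-z)^{M-\alpha-1}f^{(M)}(x\pm z)\,dz.$$
They are bounded and vanish at $x$. Put
$$R(u):=f(u)-\sum_{j=0}^{M-1}\frac{f^{(j)}(x)}{j!}(u-x)^j.$$
The Caputo Taylor formulas ([15], p. 54, and [9]) state that, for $v\ge0$ with $x\pm v\in X$,
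$$R(x\pm v)=\frac1{\Gamma(\alpha)}\int_0^v(v-z)^{\alpha-1}g_\pm(x\pm z)\,dz. \tag{9}$$

**Theorem 11** *Under these assumptions, let $0<\beta<1$, $\ell_+:=b-x$, $\ell_-:=x-a$ and $\tau_n:=3(1+e^\gamma)e^{-\gamma n^{1-\beta}}$. Then*
$$\Big|L_nf(x)-\sum_{j=0}^{M-1}\frac{f^{(j)}(x)}{j!}L_n\big((\cdot-x)^j\big)(x)\Big|\le\frac1{\Gamma(\alpha+1)}\sum_\pm\Big\{\frac{\omega_1(g_\pm,n^{-\beta})}{n^{\alpha\beta}}+\tau_n\|g_\pm\|_\infty\ell_\pm^\alpha\Big\}, \tag{10}$$
*where the modulus and norm of $g_\pm$ are taken on its own interval. Moreover,*
$$\big|L_n\big((\cdot-x)^j\big)(x)\big|\le n^{-\beta j}+\tau_n(b-a)^j,\qquad j\in\mathbb{N}. \tag{11}$$

**Proof.** Put $h:=n^{-\beta}$. By Lemmas 3 and 4, the nodes on one side of $x$ at distance greater than $h$ have total weight at most $6T(nh)\le\tau_n$. By (9) and $g_\pm(x)=0$, the quantity $\Gamma(\alpha+1)|R(x\pm v)|$ is at most $h^\alpha\omega_1(g_\pm,h)$ when $v\le h$, and it is always at most $\ell_\pm^\alpha\|g_\pm\|_\infty$. Averaging $R(k/n)$ gives (10). Averaging $(k/n-x)^j$ in the same way gives (11), because $\ell_+^j+\ell_-^j\le(b-a)^j$. ■

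Since $c_1\ge1$ and $3(1+e^\gamma)\le c_1\mu/2$, inequality (10) implies parts (i) and (ii) of Theorems 23 and 24 of [7] with their stated constants. Parts (iii) and (iv) follow from (10) and (11) by the triangle inequality and by taking the supremum over $x$.
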